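# TIGHT SMOOTHNESS AND ROBUSTNESS FOR LEARNING-AUGMENTED OPTICAL INTERCONNECT RECONFIGURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optical switch with $n$ ports serves the requests in its current matching for free, pays 1 for any other request, and pays $\alpha$ to change the matching. A recent algorithm for this problem uses predicted matchings. It is 4-consistent and $O(n\log n)$-robust, and has ratio $4+O(\eta\log n)$ when $\eta$ edges are mispredicted. For the same predictions, with $\eta$ the average error, we give a deterministic algorithm with ratio

$$4+\Big(1+\frac1\alpha\Big)\frac{3\eta n}{n+4\eta}+O\big(\sqrt\eta+\eta\, n^{-1/3}\big)$$

and additive cost $4\alpha\eta$. (We treat every $\alpha>1$; this formula is for multiples of 3.) Its robustness is $(1+1/\alpha)\,n/2+O(n^{2/3})$, and no randomized algorithm has a smaller leading constant. Under a natural tie-breaking convention for the matchings being predicted, the whole curve is optimal up to a factor $1+o(1)$ as $\eta\to\infty$, and the consistency is optimal as $n\to\infty$.

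## 1 INTRODUCTION

Hybrid data center networks pair an optical circuit switch with an electrical packet switch (Farrington et al., 2010; Liu et al., 2015). The optical switch is fast, but it connects its ports only along a matching, and changing that matching interrupts service. The remaining traffic takes the slower electrical route. A controller must therefore weigh the delay of a reconfiguration against the cost of keeping an outdated matching.

Anonymous (2026) formulated this task as an online problem and placed its competitive ratio between $n/12$ and $6n$. Their main result is a learning-augmented algorithm, PRED, which receives a predicted matching at the start of each *superphase* of the input. If the prediction lacks $\eta$ edges of the best matching for that superphase, PRED has ratio $4(1+\eta(2+\ln n))$ there. It is thus 4-consistent and $O(n\log n)$-robust.

### 1.1 THE CRUX: THE PRICE OF A MISPREDICTED EDGE

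This guarantee charges each mispredicted edge as much as $\Theta(\log n)$ reconfigurations. For large errors, it is weaker than the guarantee available without predictions. That work gives no lower bound in terms of $\eta$. This leads to our question: *What is the best competitive ratio at each error level, and can one algorithm reach it without knowing the error?*

### 1.2 CONTRIBUTIONS

We answer this question up to lower-order terms, keeping the cost model, the predictions and the error function. The table takes $\alpha$ to be a multiple of 3 and writes $\kappa=1+1/\alpha$ and $\rho(\eta)=\kappa\cdot 3\eta n/(n+4\eta)$.

| | PRED | RECALL (this paper) | Randomized lower bound (this paper) |
|---|---|---|---|
| Consistency | $4$ | $4$ | $4-o(1)$ as $n\to\infty$ |
| Robustness | $O(n\log n)$ | $\kappa n/2+O(n^{2/3})$ | $\kappa n/2-O(\log n)$ |
| Error $\eta$ | $4+4\eta(2+\ln n)$ | $4+\rho(\eta)+O(\sqrt\eta+\eta n^{-1/3})$ | $(1-O(\frac{\log n}{n}))\,\rho(\eta)$ |

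Our main algorithm, RECALL, is deterministic and runs in polynomial time. Its guarantee concerns the whole input, depends on the average error, and has an additive term $4\alpha\eta$ (Theorems 4 and 5). A simpler algorithm, REPAIR, has ratio $4+3\kappa\eta+19\sqrt\eta$ on each superphase other than the first and last, which is the form of PRED's guarantee (Theorem 3).

The lower bounds are Theorems 1 and 2. They also show that the $\sqrt\eta$ term is necessary when $4\le\eta\le(\alpha/3-1)^2$ and $n\to\infty$. The lower bound on robustness is unconditional. The others use a tie-breaking convention, given in Section 3, which keeps a prediction from revealing later superphases. Running RECALL with empty predictions also determines the competitive ratio without predictions: it is $(1+o(1))\kappa n/2$.

Finally, other predictions give better consistency. With longer superphases, RECALL is 2-consistent and has the same robustness. If the predictor also forecasts the reconfiguration times of an optimal solution, we obtain consistency 1 and robustness $O(n)$, with linear dependence on the error of that forecast (Theorem 6).

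### 1.3 CHALLENGE

The first difficulty is timing. To get the right leading constant, we must install a missing edge after far fewer than $\alpha$ misses on average, when $\alpha$ and $\eta$ are large. But an algorithm that reacts so quickly can be led by noise to damage a perfect prediction. We use a threshold that starts high and falls as misses accumulate.

The second difficulty is memory. An algorithm that restarts from each prediction may learn the same edges many times while the optimum never moves. An algorithm that keeps what it has learned may let outdated edges block good predictions. RECALL keeps learned edges, and discards a batch of the oldest ones whenever traffic contradicts one of them. The number of edges it installs then has two bounds, one in terms of the error and one in terms of the optimum's reconfigurations. Together they give $\rho$.

## 2 MODEL

There are $n=2m$ nodes, a reconfiguration cost $\alpha>1$, and an initial matching $M(0)$. Matchings need not be perfect. At each time $t\le T$, an edge $\sigma_t$ is requested. The request is a *miss*, of cost 1, if $\sigma_t\notin M(t-1)$. The algorithm then chooses $M(t)$ and pays $\alpha$ if $M(t)\ne M(t-1)$. Two distinct edges *meet* if they share a node.

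**Competitive Analysis.** OPT denotes both an optimal offline solution starting at $M(0)$ and its cost. An algorithm is $c$-competitive on a class of inputs if $\mathbb E[\mathrm{ALG}]\le c\cdot \mathrm{OPT}+C$ on that class, where $C$ may depend on $n$ and $\alpha$ but not on the input. The adversary is oblivious.

**Prediction Model.** Fix an integer $\beta\in[\alpha/3,\alpha]$. The choice $\beta=\lceil\alpha/3\rceil$ gives the superphases and error function of Anonymous (2026).

**Definition 1 (Superphase).** *Superphase $S_0$ ends once $M(0)$ has missed $\beta$ requests. Each later superphase ends as soon as every matching misses at least $\beta$ of its requests. The complete superphases are $S_0,\dots,S_{N-1}$, and $S_N$ is the possibly empty remainder.*

**Definition 2 (Error Function).** *For $i\ge1$, the target $M_i$ is a matching with the fewest misses on $S_i$. A predicted matching $P_i$ becomes available once the last request of $S_{i-1}$ has been served. Its error is $\eta_i=|M_i\setminus P_i|$. The average error is $\eta=\frac1N\sum_{i=1}^N\eta_i\in[0,m]$, with $\eta=0$ if $N=0$.*

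Our upper bounds hold however ties between targets are broken. *Consistency* is the ratio when $\eta=0$, and *robustness* is the ratio over all predictions.

**Preliminaries and Notation.** Put $M_0=M(0)$, and let $\ell_i$ be the number of misses of $M_i$ on $S_i$. Then $\ell_i\le\beta$, with equality for $i<N$. Let OPT have $s$ reconfigurations and $\ell$ misses. Define

$$\rho(\eta)=\frac{(\alpha+1)\,\eta}{\beta+(\alpha-\beta)\,\eta/m}.$$

For $\alpha=3\beta$, this is the function of Section 1.2. We often use $\alpha+1\le4\beta$ and $\alpha-\beta\le2\beta$. On $[0,m]$, the function $\rho$ is increasing, satisfies $\eta\le\rho(\eta)\le4\eta$, and has $\rho(m)=(1+1/\alpha)m$.

The next lemma is a slight refinement of the 4-approximation argument of Anonymous (2026).

**Lemma 1.** *OPT pays at least $\ell_i$ within $S_i$, and $\mathrm{OPT}\ge\beta N+(\alpha-\beta)s$. Consequently, $\alpha N+\sum_{i=0}^N\ell_i\le(1+\alpha/\beta)\,\mathrm{OPT}$.*

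*Proof.* If OPT reconfigures between two requests of $S_i$, it pays $\alpha\ge\ell_i$. Otherwise it misses at least $\ell_i$ requests of $S_i$. The second case applies to at least $N-s$ complete superphases, so $\mathrm{OPT}\ge\alpha s+\beta(N-s)$. The last claim follows from $\sum_i\ell_i\le\mathrm{OPT}$ and $\beta N\le\mathrm{OPT}$. □

## 3 LOWER BOUNDS FOR ONLINE ALGORITHMS

Edges that are not requested in a superphase do not affect the cost of its target, so they could be used to encode later traffic. To rule this out, this section uses the following **convention**: a target contains only edges requested in its superphase, and remaining ties favor a matching that avoids the last request.

We say that an algorithm has *ratio $c$ at error $\eta$* if it is $c$-competitive on inputs with $\eta_i\le\eta$ for all $i$. Lower bounds for this class also apply to inputs with average error at most $\eta$. The proofs are in Appendices A.1 and A.2.

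**Theorem 1.** *Under the convention, for every integer $\eta\in[1,m]$, every randomized algorithm has ratio at least $(1-O(\frac{\log n}{n}))\rho(\eta)$ at error $\eta$. The hidden constant is absolute. Regardless of the convention, robustness is at least $(1+1/\alpha)\,n/2-O(\log n)$.*

**Theorem 2.** *Fix $\alpha$, $\beta$ and an integer $\eta\ge0$. Let $g=\min\{\lfloor\sqrt\eta\rfloor,\beta-1\}$ if this is at least 2, and let $g=0$ otherwise. Under the convention, as $n\to\infty$, the ratio of every randomized algorithm at error $\eta$ is at least*

$$1+\frac\alpha\beta+\frac{\alpha+1}{\beta}\,\eta+\frac g8-o(1).$$

## 4 REPAIRING A SINGLE PREDICTION

Both of our algorithms store the current prediction $P$ and a matching $L$ of learned edges, called *entries*. Their configuration is

$$\mathrm{conf}(L,P)=L\cup\{e\in P: e\text{ meets no entry of }L\}.$$

An entry is *new* during the superphase in which it is inserted, and *old* afterwards. Both algorithms stay at $M(0)$ throughout $S_0$. At the start of each later superphase, they load the prediction, set all edge counters $c(e)$ to 0, and set a global counter $x$ to 1.

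A miss after $S_0$ is *blocked* if its edge meets an old entry, and *counted* otherwise. Every counted miss is passed to Algorithm 1, which has an integer parameter $\mu\ge1$. Nothing else deletes a new entry. The last request of a superphase is processed before the counters are reset.

**Algorithm 1** COUNT($e$), called at time $t$

```
1: c(e) ← c(e) + 1
2: if c(e) = μ then stamp(e) ← t
3: if c(e) < 2μ − 1 then return               // early miss
4: if c(e) · x ≤ 8β² then
5:     x ← x + 1                              // deferred miss
6: else                                       // insertion
7:     evict from L the entries that meet e
8:     add e to L, with its stamp and with h(e) = 0
9:     c(e) ← 0
```

The stamps and the counters $h$ are used only in Section 5. Within a superphase, cut the sequence of counted misses on an edge $e$ after each insertion of $e$. The nonempty pieces are the *rounds* of $e$. Thus $c(e)$ is the number of misses so far in the current round.

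**Lemma 2.** *Consider a superphase with prediction $P$. Let $M$ be a matching that misses at most $\beta$ of its requests, and let $k=|M\setminus P|$. Let $b$ count the insertions of edges outside $M$. Let $R$ count the rounds of edges of $M$, and $Y$ the deferred misses on edges of $M$. Then*

$$R\le k+2b,\qquad b\le\sqrt k,\qquad Y\le7\beta\sqrt k.$$

*Moreover, there are at most $k+3b$ insertions and at most $3b$ evictions.*

*Proof.* Call an insertion *wrong* if its edge is outside $M$, and fix $e\in M$. Once inserted, $e$ stays in $L$ until an edge meeting it is inserted. So such an insertion lies between any two consecutive rounds of $e$. If $e\in P$, one also precedes its first round: at that point $e$ is missed but meets no old entry, so it meets a new one. These insertions are wrong, and each wrong insertion meets at most two edges of $M$. Hence $R\le k+2b$, and there are at most $R+b\le k+3b$ insertions.

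A wrong insertion evicts at most two entries. Any other insertion evicts only entries created by wrong insertions of this superphase. This gives at most $3b$ evictions.

Suppose $k=0$. Up to and including the first insertion, every counted miss is outside $M$. At that insertion we would have $c(e)\le\beta$ and $x\le\beta$, contrary to line 4. So there is no insertion, and $b=R=Y=0$.

Now suppose $k\ge1$, and put $y=Y/\beta$. Label each deferred miss with the value of $x$ that it sees in line 4. The labels are distinct positive integers. At the last deferred miss of a round, the round has at most $c(e)$ labels, each at most $x$. They therefore sum to at most $8\beta^2$. Summing over the rounds of edges of $M$ gives $Y^2/2\le8\beta^2R$, and so

$$y^2\le16k+32b. \tag{1}$$

If $b\ge1$, at most $\beta-1$ deferred misses are outside $M$, so $x\le\beta+Y$ throughout. Each wrong insertion then ends a round of more than $8\beta^2/(\beta+Y)$ requests outside $M$. There are at most $\beta$ such requests in total, so

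$$b\le(1+y)/8. \tag{2}$$

This also holds when $b=0$. Substituting (2) into (1) gives $(y-2)^2\le16k+8\le25k$. Thus $y\le7\sqrt k$, and (2) gives $b\le\sqrt k$. □

The algorithm REPAIR uses $\mu=1$ and empties $L$ at the start of every superphase. It therefore has no early or blocked misses. We charge a reconfiguration between two superphases to the later one.

**Theorem 3.** *On each superphase $S_i$ with $1\le i<N$, REPAIR has ratio at most*

$$1+\frac\alpha\beta+\frac{\alpha+1}\beta\,\eta_i+19\sqrt{\eta_i}.$$

*Proof.* Apply Lemma 2 with $M=M_i$. REPAIR pays at most $\alpha$ to load the prediction, $\beta$ for misses outside $M_i$, and $7\beta\sqrt{\eta_i}$ for deferred misses on $M_i$. It makes at most $\eta_i+3\sqrt{\eta_i}$ insertions, each costing at most $\alpha+1$ including its miss. The claim follows because $\alpha+1\le4\beta$ and OPT pays at least $\beta$. □

## 5 A LEARNING-AUGMENTED ALGORITHM WITH MEMORY

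RECALL keeps $L$ from one superphase to the next. It charges each blocked miss to an old entry that the request meets. An entry that has been charged $\mu$ times triggers a *purge*, which deletes it along with the $D$ old entries of earliest stamp. We set

$$D=\lceil m^{1/3}\rceil,\qquad \mu=1+\lfloor\beta/D\rfloor,\qquad\text{so that }\ \mu-1\le\beta/D<\mu.$$

**Algorithm 2** Learning-Augmented Algorithm with Memory (RECALL)

```
 1: L ← ∅;  P ← M(0)
 2: for each request e = σ_t do
 3:     if e is a miss and t is not in S_0 then
 4:         if e meets an old entry then
 5:             choose one such entry f;  h(f) ← h(f) + 1
 6:             if h(f) = μ then              // purge
 7:                 delete f from L
 8:                 delete the D old entries of earliest stamp
                        (all old entries, if fewer than D remain)
 9:         else COUNT(e)
10:     if σ_t ends a superphase then
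11:         P ← the next prediction;  all entries become old
12:         c(·) ← 0;  x ← 1
13:     M(t) ← conf(L, P)
```

**Theorem 4 (Consistency and Robustness).** *For every integer $\beta\in[\alpha/3,\alpha]$, RECALL is $(1+\alpha/\beta)$-consistent and $\big((1+1/\alpha)\,n/2+O(n^{2/3})\big)$-robust. In particular, it is 4-consistent for $\beta=\lceil\alpha/3\rceil$, and 2-consistent when $\alpha$ is an integer and $\beta=\alpha$. It runs in time $O(Tn^3)$.*

*Proof.* Apply Theorem 5 below with $\eta=0$ and with $\eta\le m$. Line 10 needs one maximum-weight matching in a general graph, which takes $O(n^3)$ time (see Galil, 1986). The other steps take $O(n^2)$ time per request. □

Let $I$ be the total number of insertions. Let $B=\sum_i b_i$, where $b_i$ is the number of insertions in $S_i$ of edges outside $M_i$. Lemma 2 and the concavity of the square root give

$$I-3B\le N\eta,\qquad B\le\sum_{i}\sqrt{\eta_i}\le N\sqrt\eta. \tag{3}$$

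The key step is a second bound on $I-3B$ that does not involve the error. It is the reason we stamp an entry partway through its round: OPT may reconfigure during the round, and we need $\mu$ requests on each side of the stamp.

**Lemma 3.** $I-3B\le(s+1)m+3D^2\,\mathrm{OPT}/\beta$.

*Proof.* The reconfigurations of OPT cut the requests into at most $s+1$ *stretches*. In a stretch $Z$, OPT uses one matching $O_Z$. We regard each insertion as creating a separate entry. The round of an entry has at least $2\mu-1$ requests. Call its requests $1,\dots,\mu$ the *head* and its requests $\mu,\dots,2\mu-1$ the *tail*. The stamp is the time of request $\mu$.

A deletion made while processing a request of $Z$ is *harmful* if the deleted entry was stamped in $Z$ and its edge is in $O_Z$. Let $H$ be the number of harmful deletions.

*Step 1: $I\le(s+1)m+\ell/\mu+H$.* Heads are disjoint, so OPT misses the entire head of at most $\ell/\mu$ entries. Assign every other entry to a pair $(Z,e)$, where $e$ is its edge and $Z$ is a stretch in which OPT serves one of its head requests for free. Since $e\in O_Z$, there are at most $(s+1)m$ such pairs.

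Consider two successive entries assigned to $(Z,e)$. The earlier one is stamped at or after its head request in $Z$. It is deleted before the round of the later one begins, because that round consists of misses on $e$. Its stamp and its deletion therefore both lie in $Z$, and the deletion is harmful. So all but one of the entries assigned to each pair are deleted harmfully, which proves Step 1.

*Step 2: $H\le3B+(D+1)(s+\ell/\mu)$.* By Lemma 2, there are at most $3B$ evictions. All other deletions occur in purges, at most $D+1$ at a time. Consider a purge in a stretch $Z$ that makes a harmful deletion, and let $f$ be its trigger.

- **$f$ was stamped in $Z$.** Then the tail of $f$ and the $\mu$ blocked misses charged to $f$ all lie in $Z$. If $f\notin O_Z$, OPT misses the tail. If $f\in O_Z$, OPT misses the $\mu$ blocked requests, since they meet $f$. These sets of requests are disjoint for different triggers. So there are at most $\ell/\mu$ such purges in total.
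- **$f$ was stamped before $Z$.** Then $Z$ is not the first stretch, and line 8 deletes an old entry $f'$ stamped in $Z$. Every surviving old entry has a later stamp than $f'$. So does every new or future entry, because its round lies in a later superphase than that of $f'$. This case therefore cannot recur in $Z$, and there are at most $s$ such purges in total.

This proves Step 2. Combining the two steps and using $\mu>\beta/D$,

$$I-3B-(s+1)m\le(D+1)s+(D+2)\frac{D\ell}{\beta}\le3D^2\Big(s+\frac\ell\beta\Big)\le\frac{3D^2\,\mathrm{OPT}}\beta.\qquad\square$$

**Theorem 5 (Smoothness).** *For every integer $\beta\in[\alpha/3,\alpha]$ and every input with average error $\eta$,*

$$\mathrm{RECALL}\le\Big(1+\frac\alpha\beta+\rho(\eta)+23\sqrt\eta+122\,\eta\, m^{-1/3}\Big)\mathrm{OPT}+4\alpha\eta.$$

The proof is in Appendix A.3. Under the convention of Section 3, the upper and lower bounds match in three ways.

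- For every integer $\eta\in[1,m]$, the optimal ratio at error $\eta$ is $(1\pm O(\eta^{-1/3}))\rho(\eta)$, with or without randomization. This follows from Theorems 1 and 5, since $\rho(\eta)\ge\eta$.
- The optimal consistency tends to $1+\alpha/\beta$ as $n\to\infty$, by Theorem 2.
- For fixed $\alpha$, $\beta$ and integer $4\le\eta\le(\beta-1)^2$, the optimal ratio for large $n$ is $1+\alpha/\beta+\rho(\eta)+\Theta(\sqrt\eta)$, with absolute constants, again by Theorem 2.

## 6 CONSISTENCY ONE WITH STRONGER PREDICTIONS

Theorem 2 shows that consistency 1 needs more information than the targets provide. In this section only, the predictor supplies a *plan* at the start of each superphase, including $S_0$. A plan specifies a matching $\hat O_t$ for each coming request and changes matching at most three times. The first plan starts at $M(0)$.

Let $O_t$ be the matching with which OPT serves $\sigma_t$. We show in Appendix A.4 that three changes always suffice to describe OPT on a superphase. Define the error of the plan for $S_i$ as

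$$\zeta_i=\Big|\bigcup_{t\in S_i}(O_t\,\triangle\,\hat O_t)\Big|,$$

and let $\zeta$ be the average of $\zeta_0,\dots,\zeta_N$.

**Theorem 6.** *With predicted plans, a deterministic algorithm has cost at most $(1+O(\zeta))\,\mathrm{OPT}+O(\alpha(1+\zeta))$, where the hidden constants are absolute. It is 1-consistent and $O(n)$-robust.*

## 7 RELATED WORK

**Learning-Augmented Optical Reconfiguration.** The closest work is Anonymous (2026). We take from it the model, the superphases and the error function. We also use its observation that a wrong edge displaces at most two target edges, and its approach to lower bounds through long runs of requests to random edges. The falling threshold, the purge rule and the error-dependent lower bounds are the contributions of this paper.

**Online Algorithms with Predictions.** The study of consistency and robustness goes back to Lykouris & Vassilvitskii (2021) and Purohit et al. (2018). Our problem is a uniform metrical task system (Borodin et al., 1992) with $2^{\Theta(n\log n)}$ states. Robustness bounds that are logarithmic in the number of states, such as that of Dallot et al. (2026), give $O(n\log n)$ here.

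Generic methods for combining online algorithms (Blum & Burch, 2000; Antoniadis et al., 2023) can merge PRED with the $6n$-competitive algorithm of Anonymous (2026). This already gives $O(n)$ robustness, at a small loss in consistency. However, the resulting guarantee keeps both the constant 6 and the $\eta\log n$ term. Our falling threshold is similar in spirit to the self-confident learning rates of Auer et al. (2002).

**Online Network Reconfiguration Algorithms.** Per-edge counters for online rematching appear in Avin et al. (2020), who obtain a 7-competitive algorithm. Bienkowski et al. (2022) study the extension to $b$-matchings. In those models, each local change is paid for separately, whereas here the optimum can replace its whole matching for one payment. Deleting entries in stamp order resembles first-in-first-out paging (Sleator & Tarjan, 1985).

## 8 CONCLUSIONS

One deterministic algorithm attains the asymptotically optimal robustness, including its leading constant. Under our tie-breaking convention, it also attains the asymptotically optimal consistency and dependence on the error. Lower-order terms remain open: we know the coefficient of $\sqrt\eta$ only up to a constant factor, and the second-order term of the robustness lies between $-O(\log n)$ and $O(n^{2/3})$. Our results are theoretical, and we have not evaluated the algorithms on traffic traces.

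## REFERENCES

Anonymous. Learning-augmented online optical interconnect reconfiguration. Submission to ICLR 2027, 2026.

Antonios Antoniadis, Christian Coester, Marek Eliáš, Adam Polak, and Bertrand Simon. Online metric algorithms with untrusted predictions. *ACM Trans. Algorithms*, 19(2), 2023.

Peter Auer, Nicolò Cesa-Bianchi, and Claudio Gentile. Adaptive and self-confident on-line learning algorithms. *J. Comput. Syst. Sci.*, 64(1), 2002.

Chen Avin, Marcin Bienkowski, Andreas Loukas, Maciej Pacut, and Stefan Schmid. Dynamic balanced graph partitioning. *SIAM J. Discret. Math.*, 34(3), 2020.

Marcin Bienkowski, David Fuchssteiner, and Stefan Schmid. Optimizing reconfigurable optical datacenters: The power of randomization. arXiv:2209.01863, 2022.

Avrim Blum and Carl Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1), 2000.

Allan Borodin, Nathan Linial, and Michael E. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4), 1992.

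Julien Dallot, Yuval Emek, Yuval Gil, Maciej Pacut, and Stefan Schmid. Online algorithms with unreliable guidance. arXiv:2602.20706, 2026.

Nathan Farrington et al. Helios: a hybrid electrical/optical switch architecture for modular data centers. In *SIGCOMM*, 2010.

Zvi Galil. Efficient algorithms for finding maximum matching in graphs. *ACM Comput. Surv.*, 18(1), 1986.

He Liu et al. Scheduling techniques for hybrid circuit/packet networks. In *CoNEXT*, 2015.

Thodoris Lykouris and Sergei Vassilvitskii. Competitive caching with machine learned advice. *J. ACM*, 68(4), 2021.

Manish Purohit, Zoya Svitkina, and Ravi Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

Daniel D. Sleator and Robert E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28(2), 1985.

## A DEFERRED PROOFS

Both lower bounds use Yao's principle. We give a distribution over inputs and bound the expected cost of every deterministic algorithm. The inputs can be arbitrarily long, so additive constants do not matter. Each input begins with $\beta$ requests to an edge outside $M(0)$, which form $S_0$. Each ends at the end of a superphase, so $S_N$ is empty and $\eta_N=0$.

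A *burst* consists of $W=\lceil\alpha\rceil+\beta+1$ consecutive requests to one edge. An algorithm that misses the first request of a burst pays at least $\alpha+1$ during the burst, since it either reconfigures or misses all $W$ requests.

### A.1 PROOF OF THEOREM 1

We may assume that $n$ is large. Let $r=m-2$ and $k=\min\{\eta,r\}$. Reserve two edges $a,a'$ that meet, and a pool of $2r$ nodes disjoint from them.

**The input.** For a large integer $K$, we issue $Kkr$ bursts. Partition them in two ways: into *epochs* of $r$ consecutive bursts, and into *groups* of $k$ consecutive bursts. The edge of a burst is a uniformly random pair among the pool nodes not used by earlier bursts of the same epoch or the same group. Thus the edges of each epoch form a matching, and so do those of each group. Since $k\le r$, each group contains the start of at most one epoch.

Each group is preceded by $\beta$ requests to its *opening edge*, which is $a$ or $a'$, and followed by $\beta$ requests to the other one. The first opening edge is $a$. The roles of $a$ and $a'$ are exchanged after each group that contains the start of an epoch.

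A group together with these $2\beta$ requests is exactly one superphase. Indeed, on any prefix, the fewest misses of a matching is the smaller of the numbers of requests to $a$ and to $a'$. By the convention, the target consists of the opening edge and the $k$ burst edges. We predict the opening edge alone. This prediction has error $k\le\eta$ and does not depend on the random choices.

**Offline cost.** After $S_0$, move to $\{a\}$. Just before the first burst of each epoch, move to the matching of that epoch together with whichever of $a,a'$ was not held before. A superphase containing the start of an epoch then costs $\alpha$, and any other costs $\beta$. Hence

$$\mathrm{OPT}\le\alpha+\beta+K\big(k\alpha+(r-k)\beta\big).$$

**Online cost.** Consider a burst with $p$ predecessors in its epoch and $q$ in its group. One of these two sets of predecessors contains the other, so $2j$ nodes are available, where $j=r-\max\{p,q\}\ge1$. The algorithm holds the chosen edge in advance with probability at most

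$$\frac{j}{\binom{2j}2}=\frac1{2j-1}\le\frac1{r-p}+\frac1{r-q}.$$

Averaged over all bursts, each of the last two terms is at most $H_r/r$, where $H_r$ is the $r$-th harmonic number. The expected cost is therefore at least $Kkr(\alpha+1)(1-2H_r/r)$.

Letting $K\to\infty$ and using $k\ge\eta r/m$, the ratio is at least

$$\Big(1-\frac{2H_r}r\Big)\frac{\alpha+1}{\beta/k+(\alpha-\beta)/r}\ \ge\ \Big(1-\frac{2H_r}r\Big)\frac rm\,\rho(\eta).$$

For the robustness claim, take $\eta=m$. A robustness guarantee applies to these inputs however the targets are defined. □

### A.2 PROOF OF THEOREM 2

If $g\ge2$, let $\lambda=\lfloor(\beta-1)/g\rfloor\ge1$. Then $2\lambda g\ge(\lambda+1)g\ge\beta$, so $\beta/(2g)\le\lambda\le\beta/2$. If $g=0$, let $\lambda=0$. Constants hidden in this proof may depend on $\alpha$, $\beta$ and $\eta$.

**The input.** Let $u=2(\eta+1+g)+\beta$. The input consists of many epochs, each with $\lfloor m/u\rfloor$ superphases. A *fresh* node is drawn uniformly from the nodes not yet used in the epoch, and a fresh edge joins two fresh nodes. Each superphase has four parts.

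1. A burst on a fresh edge $e_0$. The prediction for the superphase is $\{e_0\}$.
2. A sequence of $g$ groups of $g$ *slots*, each slot on its own fresh edge. In each group, one slot is chosen uniformly and independently to be a *decoy*, which has only $\lambda$ requests. The other slots are bursts.
3. For each decoy, a burst on an edge joining one of its endpoints to a fresh node. These are followed by $\eta-g^2$ bursts on fresh edges.
4. Finally, $\beta-g\lambda\ge1$ single requests, each joining a fixed endpoint of $e_0$ to a fresh node.

A superphase uses at most $u$ nodes, so at least $m$ nodes are always unused.

There are $\eta+1$ bursts, and their edges form a matching. This matching misses exactly $\beta$ requests, including the last one. A matching that omits a burst edge misses more than $\beta$ requests. A matching that contains all burst edges contains no other requested edge. So the four parts form exactly one superphase, its target is the set of burst edges, and the error is $\eta$.

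**Offline cost.** The burst edges of a whole epoch form a matching. Reconfiguring once per epoch therefore costs $\beta+O(1/n)$ per superphase.

**Basic online cost.** Call each burst, decoy or single request a *block*. Charge a block for its misses and for the reconfigurations that directly follow its requests. The one exception is a reconfiguration between superphases, which is charged to the next burst on $e_0$.

A block is *lucky* if the algorithm holds its edge when the block begins. For the burst on $e_0$, we instead test the matching held just before the prediction is revealed. Each block is lucky with probability at most $1/(m-1)$. Add an artificial charge $W$ to every lucky block. This raises the expected charge per superphase by only $O(1/n)$.

Now the burst on $e_0$ is always charged at least $\alpha$, every other burst at least $\alpha+1$, every decoy at least $\lambda$, and every single request at least 1. These basic charges sum to

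$$\alpha+\beta+(\alpha+1)\eta.$$

**Surplus from the decoys.** Suppose $g\ge2$, and fix a group and an index $j\le g-1$. Condition on the first $j-1$ slots of the group being bursts, and on the input up to the $\lambda$-th request of slot $j$. This slot is then the decoy with probability $1/(g-j+1)\in[1/g,1/2]$. The conditioning determines which of the following cases holds.

- **The slot is lucky, or the algorithm reconfigures after one of its first $\lambda$ requests.** If the slot is the decoy, its charge exceeds the basic charge by at least $\alpha+1-\lambda\ge\beta/2$. The expected surplus is at least $\beta/(2g)$.
- **Neither happens.** If the slot is a burst, the algorithm misses its first $\lambda+1$ requests. The charge is then at least $\min\{W,\lambda+1+\alpha\}=\alpha+1+\lambda$. The expected surplus is at least $\lambda/2\ge\beta/(4g)$.

The first $j-1$ slots are bursts with probability $(g-j+1)/g$. Over $j\le g-1$, these probabilities sum to $(g+1)/2-1/g\ge g/2$. Each of the $g$ groups thus has expected surplus at least $\beta/8$.

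The expected cost per superphase is therefore at least $\alpha+\beta+(\alpha+1)\eta+g\beta/8-O(1/n)$. Dividing by $\beta+O(1/n)$ proves the theorem. □

### A.3 PROOF OF THEOREM 5

Apply Lemma 2 to each $S_i$ with $i\ge1$ and $M=M_i$, and write $R_i$ and $Y_i$ for its quantities. Since $\eta_i$ is an integer, $b_i\le\sqrt{\eta_i}\le\eta_i$. Hence

$$I\le4N\eta,\qquad\sum_iR_i\le3N\eta,\qquad\sum_iY_i\le7\beta N\sqrt\eta. \tag{4}$$

**Number of purges.** Let $Q$ be the number of purges. At most $I/D$ of them delete $D$ or more entries. Any other purge leaves no old entry, and we assign it to the superphase in which its trigger was inserted. That superphase has $\eta_i\ge1$, by Lemma 2. None of its entries survives the purge, so no later purge is assigned to it. Therefore

$$Q\le\frac ID+\sum_i\sqrt{\eta_i}\le\frac{4N\eta}D+N\sqrt\eta. \tag{5}$$

**Total cost.** The configuration changes only after an insertion, a purge, or the end of a superphase. The following items therefore cover all costs.

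- Reconfigurations at the ends of superphases, and misses outside the targets, cost at most $\alpha N+\sum_i\ell_i$. This includes all misses in $S_0$.
- Insertions and purges, including the misses that cause them, cost at most $(\alpha+1)(I+Q)$.
- The remaining blocked misses cost at most $(\mu-1)I$, since each entry is charged at most $\mu-1$ of them.
- Early misses on target edges cost at most $2(\mu-1)\sum_iR_i$.
- Deferred misses on target edges cost $\sum_iY_i$.

Put $J=I-3B$. We use Lemma 1, the bounds (3) to (5), $\alpha+1\le4\beta$ and $\mu-1\le\beta/D$. They give

$$\mathrm{RECALL}\le\Big(1+\frac\alpha\beta\Big)\mathrm{OPT}+(\alpha+1)J+\beta N\Big(23\sqrt\eta+\frac{26\eta}D\Big). \tag{6}$$

Here $23=12+4+7$ collects the terms from $3B$, from $Q$ and from deferred misses. Likewise, $26=16+4+6$ collects those from $Q$, from blocked misses and from early misses.

**Combining the two bounds on $J$.** If $\eta=0$, then $J=0$ and we are done. Otherwise, multiply the first inequality of (3) by $\beta/\eta$, multiply Lemma 3 by $(\alpha-\beta)/m$, and add. Using $\alpha-\beta\le2\beta$ and then Lemma 1,

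$$J\Big(\frac\beta\eta+\frac{\alpha-\beta}m\Big)\le\beta N+(\alpha-\beta)(s+1)+\frac{6D^2}m\mathrm{OPT}\le\Big(1+\frac{6D^2}m\Big)\mathrm{OPT}+\alpha.$$

The left side equals $(\alpha+1)J/\rho(\eta)$. Since $\rho(\eta)\le4\eta$,

$$(\alpha+1)J\le\Big(\rho(\eta)+\frac{24D^2\eta}m\Big)\mathrm{OPT}+4\alpha\eta.$$

Substitute this into (6) and use $\beta N\le\mathrm{OPT}$. Finally, $m^{1/3}\le D\le2m^{1/3}$ gives $26/D+24D^2/m\le122\,m^{-1/3}$. □

### A.4 PROOF OF THEOREM 6

The misses of OPT on $S_i$, together with its reconfigurations between requests of $S_i$, cost at most $2\alpha+\beta$. Otherwise it would be cheaper to serve all of $S_i$ with $M_i$, reconfiguring at most once before and once after. Since $2\alpha+\beta\le\min\{3\alpha,7\beta\}$, OPT changes matching at most three times within $S_i$ and misses at most $7\beta$ of its requests. A plan of error zero therefore always exists. At most eight matchings appear in the definition of $\zeta_i$, so $\zeta_i\le4n$.

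The plan divides $S_i$ into at most four *pieces*, on each of which it is constant. The algorithm runs REPAIR afresh on each piece. It takes the planned matching as $P$ and replaces $\beta$ by $8\beta$ in line 4 of Algorithm 1. The proof of Lemma 2 uses neither the rule that ends a superphase nor the relation between $\beta$ and $\alpha$. The lemma therefore applies to a piece, with $8\beta$ in place of $\beta$.

For a piece, let $M=M_i\cap\bigcup_tO_t$, where $t$ ranges over the piece. This is a matching with $|M\setminus P|\le\zeta_i$. Every request of the piece that $M$ misses is missed by $M_i$ or by OPT, so there are at most $8\beta$ such requests. We apply Lemma 2 to $M$.

If $\zeta_i=0$, there are no insertions, and the algorithm serves each request of $S_i$ with the same matching as OPT. If $\zeta_i\ge1$, the accounting of Theorem 3 bounds its cost on $S_i$ by $O(\alpha\zeta_i)$, including the reconfigurations at both ends. Every other cost of the algorithm is also paid by OPT, except possibly one reconfiguration after the last request. The total is at most

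$$\mathrm{OPT}+\alpha+O\big(\alpha(N+1)\zeta\big).$$

By Lemma 1, $\alpha N\le3\,\mathrm{OPT}$, which gives the stated bound. Consistency follows from $\zeta=0$, and robustness from $\zeta\le4n$. □
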